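# A Short Proof That Regression Graphs Learn Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai (2005) proved that a greedy algorithm, which splits and merges the leaves of a *regression graph*, learns generalized additive models with an unknown monotone link. We give a simpler proof of this theorem, with the same algorithm, hypotheses, constants and runtime. The original proof shows that every round makes progress while the error is large. We use the pigeonhole principle to pick a single round in which little progress is available, and bound the error of that round's graph directly. The proof consists of three short lemmas and one chain of inequalities. The only result quoted is Hoeffding's inequality.

## 1 Introduction

Let $(X,Y)$ be a random example in $[0,1]^d\times[0,1]$. It follows a Generalized Additive Model (GAM; see Hastie and Tibshirani, 1990) if

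$$f(x)\triangleq \mathbf E[Y\mid X=x]=u\big(v_1(x_1)+\dots+v_d(x_d)\big),$$

where the link $u$ is nondecreasing. The learner knows neither $u$ nor the $v_i$. It sees a sample $\mathcal Z=\langle (X^1,Y^1),\dots,(X^n,Y^n)\rangle$ of independent copies of $(X,Y)$. The following is the main theorem of Kalai (2005).

**Theorem 1 (Kalai).** *Suppose that $(X,Y)$ follows a GAM in which $u:\mathbb R\to[0,1]$ and $v_i:[0,1]\to\mathbb R$ are differentiable, with $0\le u'\le\alpha$ and $|v_i'|\le\beta$. Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal Z$, the graph $G$ returned by the algorithm of Section 2 satisfies*

$$\mathbf E[(G(X)-Y)^2]\le \mathbf E[(f(X)-Y)^2]+\frac{3(1+\alpha\beta d)\ln(5nd/\delta)}{n^{1/7}}.$$

*The algorithm runs in time $O(dn^{10/7}\log n)$.*

We prove it in Kalai's more general form, with $u$ Lipschitz and the $v_i$ of bounded variation (Theorem 2).

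Throughout, $\mathbf E$ is the expectation over a fresh example with $\mathcal Z$ held fixed, and $\hat{\mathbf E}$ is the average over the $n$ examples of $\mathcal Z$. Inside either, we write $h$ for $h(X)$. The generalization error and training error of $h$ are

$$\epsilon(h)\triangleq\mathbf E[(Y-h)^2],\qquad \epsilon(h,\mathcal Z)\triangleq\hat{\mathbf E}[(Y-h)^2].$$

Because $f$ is the conditional mean of $Y$, we have $\epsilon(h)-\epsilon(f)=\mathbf E[(f-h)^2]$.

### 1.1 One good round

Write $f=u(z)$ with $z(x)=\sum_i v_i(x_i)$, and suppose that $u$ is 1-Lipschitz. Let $g$ be one of the graphs built by the algorithm, and write $g=u(c)$ with $c$ constant on each leaf. Then $(f-g)^2\le(f-g)(z-c)$ at every point, so

$$\epsilon(g)-\epsilon(f)\le\mathbf E[(Y-g)(z-c)].$$

Now evaluate the right side on the sample. The term containing $c$ vanishes, because each leaf predicts its sample mean. The term containing $z$ is at most $V\sqrt{L\Delta}$, where $V$ is the summed variation of the $v_i$, $L$ is the number of leaves, and $\Delta$ is the gain of the best split. Finally, on any data set, one of the first $T$ rounds has $L\Delta\le3T^{-2/3}$, and later rounds never raise the training error.

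The original proof uses nine lemmas and a generalization theorem. It compares each graph with a second graph calibrated to the true distribution. It finds good splits of the second graph through covariance identities, the Jordan decomposition and a random threshold, and then transfers their gain back to the sample. Since those thresholds need not be sample values, its generalization theorem must cover all real thresholds. That takes two rounding steps and a bound on the gaps between sample points. None of these steps is needed here, because we only use splits that the algorithm itself examines.

### 1.2 Related work

The algorithm and theorem are due to Kalai (2004, 2005), who built on the branching-program boosters of Mansour and McAllester (2002) and Kalai and Servedio (2003). His is the only earlier proof of the theorem that we know of, and we keep two of its ideas. One is that a graph with many leaves has a cheap merge, which limits its growth (his Lemmas 1 and 6). The other is to count graphs by naming the examples that supply their thresholds (his Lemma 10), a sample compression argument in the sense of Littlestone and Warmuth (1986). We prove both in the form we need.

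Comparing $z$ with the inverse link applied to the prediction comes from the analysis of the Isotron (Kalai and Sastry, 2009; Kakade et al., 2011). Gopalan et al. (2023) showed that calibration together with small residual correlations, called *calibrated multiaccuracy*, gives guarantees for many links at once. Gollakota et al. (2023) derived squared-error bounds for single-index models from this. The quantity $\mathbf E[(Y-g)(z-c)]$ is what Hu et al. (2024) call the *omnigap*. These papers analyze other algorithms. Closer to our setting, Gopalan et al. (2022) showed that branching-program boosting yields multicalibrated partitions, which is the viewpoint behind our Lemmas 2 and 3.

For trees with a known link, Klusowski and Tian (2021) bound the gain of the best split directly on the sample, in terms of total variation. Our Lemma 3 is a bound of the same kind. Our contribution is to combine these ideas into a short proof for Kalai's unmodified algorithm.

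## 2 Regression Graphs and the Learning Algorithm

A regression graph is a rooted directed acyclic graph in which each internal node carries a test $x_i<\theta$ and has one outgoing edge for each outcome. A point $x$ follows its test outcomes from the root to a leaf $\ell$, and the graph predicts that leaf's value $p_\ell\in[0,1]$. We write $\mathbf I_\ell(x)$ for the indicator that $x$ reaches $\ell$, and $w_\ell=\hat{\mathbf E}[\mathbf I_\ell]$ for the weight of $\ell$.

A *split* replaces a leaf by a test with two new leaves. A *merge* identifies two leaves. The algorithm keeps its graph *data-calibrated*: each $p_\ell$ is the mean label of the examples that reach $\ell$. The *gain* of a split is the resulting decrease in training error, and the *cost* of a merge is the resulting increase. A leaf reached by no example may hold any value in $[0,1]$, and ties may be broken arbitrarily.

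> Start with a single leaf. Repeat the following for $T=\lfloor n^{3/7}\rfloor$ rounds, then return the graph.
>
> 1. **Split.** Among all leaves and all tests $x_i<X_i^j$ with $i\le d$ and $j\le n$, perform the split of largest gain. In round $t$, call this gain $\Delta_t$.
> 2. **Merge.** Order the leaves by value and find the cheapest merge of two neighbors. If it keeps the total cost of this round's merges at most $\Delta_t/3$, perform it and repeat this step. Otherwise end the round.

Figure 1: Kalai's algorithm.

The analysis applies to any number of rounds $1\le T\le n$, and we substitute $T=\lfloor n^{3/7}\rfloor$ at the end. Let $G_t$ be the graph at the start of round $t$, and let $L_t$ be its number of leaves. The output is $G=G_{T+1}$.

Sample means are least-squares fits. So if $g$ is data-calibrated and $c$ is any real function that is constant on each leaf of $g$, then

$$\hat{\mathbf E}[(Y-g)\,c]=0\qquad\text{and}\qquad\epsilon(g,\mathcal Z)\le\epsilon(c,\mathcal Z).\tag{1}$$

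In particular $\Delta_t\ge0$. The merging rule gives

$$\epsilon(G_{t+1},\mathcal Z)\le\epsilon(G_t,\mathcal Z)-\tfrac23\Delta_t.\tag{2}$$

**Runtime:** As in the original theorem, arithmetic operations take unit time. There are $T$ splits and hence at most $T$ merges, so at most $3T+1$ leaves are ever created. A gain or cost can be computed in constant time from the example counts and label sums of the two parts. Sorting and sweeping along each coordinate therefore finds all the gains of a new leaf in time $O(dn\log n)$, and we store the best. Each of the $O(T)$ executions of steps 1 and 2 takes a further $O(n\log n)$ time. The total is $O(Tdn\log n)$, which is $O(dn^{10/7}\log n)$ for $T=\lfloor n^{3/7}\rfloor$.

## 3 Analysis for GAMs

The total variation $V_v$ of $v:[0,1]\to\mathbb R$ is the supremum of $\sum_r|v(a_r)-v(a_{r-1})|$ over finite increasing sequences in $[0,1]$. Under the hypotheses of Theorem 1, $u$ is $\alpha$-Lipschitz and $V_{v_i}\le\beta$. It therefore suffices to prove the following.

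**Theorem 2 (Kalai).** *Suppose that $(X,Y)$ follows a GAM in which $u:\mathbb R\to[0,1]$ is nondecreasing and $k$-Lipschitz, and $V=\sum_iV_{v_i}$ is finite. Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal Z$, the algorithm's output satisfies*

$$\epsilon(G)\le\epsilon(f)+\frac{3(1+kV)\ln(5nd/\delta)}{n^{1/7}}.$$

Set

$$\Lambda=\ln(5nd/\delta)>1,\qquad\eta=3\sqrt{T\Lambda/n}.$$

Let $\mathcal H$ be the set of functions computed by regression graphs with at most $T$ tests, each of the form $x_i<X_i^j$, and with arbitrary leaf values in $[0,1]$. The next lemma is the only probabilistic step. It is a union bound, proved in Appendix A.

**Lemma 1.** *Let $W=W(X,Y)\in[0,1]$ be fixed before the sample is drawn. With probability at least $1-\delta/5$, every $h\in\mathcal H$ satisfies $\big|\mathbf E[Wh]-\hat{\mathbf E}[Wh]\big|\le\eta$.*

The other two lemmas hold for every data set.

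### 3.1 Existence of a good round

**Lemma 2.** *Some round $t\le T$ has $L_t\Delta_t\le3T^{-2/3}$.*

*Proof.* Let $m=\lceil T^{1/3}\rceil\le2T^{1/3}$. Training errors lie in $[0,1]$, so by (2) some round has gain at most $3/(2T)$. If that round starts with at most $m$ leaves, we are done.

Otherwise, some earlier round $t$ raised the number of leaves from $m$ to $m+1$, and so made no merge. Let $p_1\le\dots\le p_{m+1}$ be the leaf values after its split, let $w_i$ be the corresponding weights, and let $\gamma_i=p_{i+1}-p_i$. Predicting $p_{i+1}$ on leaf $i$ would add $w_i\gamma_i^2$ to the training error. By (1), merging leaves $i$ and $i+1$ costs no more than this.

Since $\sum_{i\le m}(w_i+\gamma_i+\gamma_i)\le3$, some $i$ has $w_i+\gamma_i+\gamma_i\le3/m$. The AM–GM inequality then gives $w_i\gamma_i^2\le m^{-3}$. No merge was made, so $\Delta_t/3<m^{-3}$. Hence $L_t\Delta_t=m\Delta_t<3m^{-2}\le3T^{-2/3}$. $\square$

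### 3.2 Bounding correlations by axis-parallel splits

**Lemma 3.** *Let $z(x)=\sum_iv_i(x_i)$ and $V=\sum_iV_{v_i}$. In every round $t$,*

$$\hat{\mathbf E}[(Y-G_t)\,z]\le V\sqrt{L_t\Delta_t}.$$

*Proof.* Let $R=Y-G_t$. Take one of the algorithm's tests, $h=\mathbf I[x_i<X_i^j]$, and put $s=\hat{\mathbf E}[Rh]$. If leaf $\ell$ is split by $h$, the function $G_t+sh\mathbf I_\ell$ is constant on each leaf of the resulting graph. By (1) and the maximality of $\Delta_t$,

$$\Delta_t\ge\hat{\mathbf E}\big[R^2-(R-sh\mathbf I_\ell)^2\big]\ge2s\,\hat{\mathbf E}[Rh\mathbf I_\ell]-s^2w_\ell.$$

Summing over the leaves gives $L_t\Delta_t\ge2s^2-s^2$. Thus $|\hat{\mathbf E}[Rh]|\le\sqrt{L_t\Delta_t}$ for every test $h$.

Let $a_1<\dots<a_m$ be the values that coordinate $i$ takes in the sample. At every sample point,

$$v_i(x_i)=v_i(a_m)+\sum_{r=2}^m\big(v_i(a_{r-1})-v_i(a_r)\big)\,\mathbf I[x_i<a_r].$$

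So, on the sample, $z$ is a constant plus a linear combination of tests whose coefficients have absolute values summing to at most $V$. The constant contributes nothing, since $\hat{\mathbf E}[R]=0$ by (1). $\square$

### 3.3 Proof of Theorem 2

We may assume $k=1$. Indeed, replacing $v_i$ by $kv_i$ and $u(a)$ by $u(a/k)$ preserves both $f$ and the claimed bound. (If $k=0$, then $u$ is constant and is left as it is.) Put $K=1+V$.

We first arrange that every prediction has a preimage under $u$. The function $z=\sum_iv_i(x_i)$ takes its values in an interval $[a,b]$ of length $V$. Redefine $u$ outside $[a,b]$ by continuing it with slope 1. This leaves $f=u(z)$ unchanged, and $u$ remains nondecreasing and 1-Lipschitz. Now $u$ maps $[a-u(a),\,b+1-u(b)]$ onto $[0,1]$, and this interval contains $[a,b]$ and has length at most $K$. After translating $z$ and the argument of $u$, we may therefore assume that $z\in[0,K]$ and that every $p\in[0,1]$ has a preimage in $[0,K]$.

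Let $g=G_t$, where $t$ is the round given by Lemma 2. Choosing a preimage of each leaf value gives a function $c\in[0,K]$, constant on each leaf of $g$, with $g=u(c)$. Since $u$ is nondecreasing and 1-Lipschitz,

$$(f-g)^2\le(f-g)(z-c)\quad\text{at every point.}\tag{3}$$

Apply Lemma 1 with $W=1,\ Y,\ Y^2,\ z/K$ and $Yz/K$. With probability at least $1-\delta$ all five conclusions hold, and we assume that they do. The class $\mathcal H$ contains $1$, $g$, $g^2$, $G$, $G^2$, $c/K$ and $gc/K$. Multiplying out, we see that $\mathbf E$ and $\hat{\mathbf E}$ differ by at most $4\eta$ on each of $(Y-g)^2$ and $(Y-G)^2$, and by at most $4K\eta$ on $(Y-g)(z-c)$. Therefore

$$\begin{aligned}
\epsilon(G)-\epsilon(f)
&\le\epsilon(g)-\epsilon(f)+8\eta&&\text{as }\epsilon(G,\mathcal Z)\le\epsilon(g,\mathcal Z)\text{ by (2)}\\
&=\mathbf E[(f-g)^2]+8\eta\\
&\le\mathbf E[(Y-g)(z-c)]+8\eta&&\text{by (3) and }\mathbf E[Y\mid X]=f\\
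&\le\hat{\mathbf E}[(Y-g)(z-c)]+12K\eta\\
&=\hat{\mathbf E}[(Y-g)\,z]+12K\eta&&\text{by (1)}\\
&\le\sqrt3\,VT^{-1/3}+36K\sqrt{T\Lambda/n}&&\text{by Lemmas 3 and 2.}
\end{aligned}\tag{4}$$

Finally, let $r=n^{1/7}$ and $T=\lfloor r^3\rfloor\ge r^3/2$. We must show that $\epsilon(G)-\epsilon(f)\le3K\Lambda/r$. This is trivial if $r\le3\Lambda$, because $\epsilon(G)\le1$. Otherwise $r>3\Lambda>3$, so $\Lambda>7\ln r>7$, and the last line of (4) is at most

$$\frac{3K}{r}+\frac{36K\Lambda}{r^2}\le\frac{15K}{r}\le\frac{3K\Lambda}{r}.\qquad\square$$

## 4 Conclusions

Kalai's theorem follows from two deterministic facts and a union bound. Greedy merging forces a round in which $L_t\Delta_t$ is small. Greedy splitting then certifies that the residual is nearly orthogonal to every additive function of small variation. The link matters only through the pointwise inequality (3). We have not treated Kalai's separate results on correlation boosting.

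In (4) the sampling error is simply added to the other term, whereas the original analysis takes its square root. Since (4) holds for every $T\le n$, it also shows that running longer improves the guarantee. With $T=\lfloor n^{3/5}\rfloor$ rounds, the excess error is at most $39(1+kV)\sqrt{\ln(5nd/\delta)}\,n^{-1/5}$ with probability at least $1-\delta$, and the runtime is $O(dn^{8/5}\log n)$.

## References

Gollakota, A., Gopalan, P., Klivans, A., and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.

Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. In *Innovations in Theoretical Computer Science*. arXiv:2210.08649.

Gopalan, P., Kalai, A., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *Innovations in Theoretical Computer Science*. arXiv:2109.05389.

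Hastie, T., and Tibshirani, R. (1990). *Generalized Additive Models*. London: Chapman and Hall.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Hu, L., Tian, K., and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.

Kakade, S., Kalai, A., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems*. arXiv:1104.2018.

Kalai, A. (2004). Learning monotonic linear functions. In *Proceedings of the 17th Annual Conference on Learning Theory*, 487–501.

Kalai, A. (2005). Efficient estimators for generalized additive models. Manuscript, December 16, 2005. Long version of Kalai (2004).

Kalai, A., and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Proceedings of the 22nd Annual Conference on Learning Theory*.

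Kalai, A., and Servedio, R. (2003). Boosting in the presence of noise. In *Proceedings of the 35th ACM Symposium on Theory of Computing*, 195–205.

Klusowski, J., and Tian, P. (2021). Large scale prediction with decision trees. arXiv:2104.13881.

Littlestone, N., and Warmuth, M. (1986). Relating data compression and learnability. Manuscript, University of California, Santa Cruz.

Mansour, Y., and McAllester, D. (2002). Boosting using branching programs. *Journal of Computer and System Sciences*, 64, 103–112.

## A Proof of Lemma 1

We use the inequality of Hoeffding (1963): the average of $n$ independent $[0,1]$-valued random variables differs from its expectation by more than $s$ with probability at most $2e^{-2ns^2}$.

For a given graph, $\mathbf E[Wh]-\hat{\mathbf E}[Wh]$ is linear in the leaf values. Its absolute value is therefore maximized with all leaf values in $\{0,1\}$. After identifying leaves of equal value, we need only consider graphs with two leaves, labeled 0 and 1.

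Padded with unreachable nodes if necessary, such a graph is described by a list of $T$ nodes, beginning with the root. Each entry gives the pair $(i,j)$ that names its test, and two successors chosen from the other $T-1$ nodes and the two leaves. (For a constant function, both edges of the root go to the same leaf.) The set of these descriptions does not depend on the sample, and its size is at most

$$\big(dn(T+1)^2\big)^T\le(4dn^3)^T\le e^{3T\Lambda}.$$

Fix a description and condition on the at most $T$ examples that it names. This determines $h$. The $n$ terms of $\hat{\mathbf E}[Wh]$ are now independent and lie in $[0,1]$. The named terms are constants and all the others have mean $\mathbf E[Wh]$, so the conditional expectation of $\hat{\mathbf E}[Wh]$ is within $T/n\le\eta/3$ of $\mathbf E[Wh]$. By Hoeffding's inequality with $s=2\eta/3$, the probability that $|\mathbf E[Wh]-\hat{\mathbf E}[Wh]|>\eta$ is at most $2e^{-8T\Lambda}$.

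Summing over descriptions, the failure probability is at most $2e^{-5T\Lambda}\le2(\delta/5)^5\le\delta/5$. $\square$
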